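# Revisiting Identifiability with Observable Sources: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning often obtains identifiability by conditioning on an auxiliary variable. The main theorem of Kim, Nam, Hwang, and Lee (2025) asserts that this variable may be an input of the mixing function, provided the mixing preserves volume. We show that the theorem is false as stated, so no proof at full strength exists. It fails in an explicit three-variable example. In fact, its conclusion fails for every model with a smooth positive density and at least two unobserved subspaces.

We then give a short proof of a corrected theorem. For scalar sources we keep the original rank condition and add one alignment condition, which is necessary as well as sufficient. For larger subspaces, a second counterexample shows that the rank condition must also change. The proof rests on one observation: a symmetric block-diagonal matrix of rank one lives in a single block.

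## 1 Introduction

A learned representation can describe the mechanism behind a dataset only if the data determine that representation. Independence of the latent sources is too weak for this purpose (Hyvärinen and Pajunen 1999). The standard remedy is an observed auxiliary variable that changes the distribution of the sources and leaves the mixing function fixed (Hyvärinen, Sasaki, and Turner 2019; Khemakhem et al. 2020).

However, the measured quantity is often one of the sources. Proposition 1 of Kim et al. (2025) addresses this case. It states that volume preservation and a rank condition identify the remaining sources up to a permutation of subspaces and invertible maps within them.

The obstacle is that an observed source can be recovered from the mixture. Different values of it therefore occupy disjoint slices of the observation space, and an encoder can treat each slice differently. Volume preservation does not prevent this.

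We therefore cannot prove the proposition as stated. We disprove it, and then correct it with a short proof that uses no earlier identifiability result. Sec. 2 describes the closest work. Sec. 3 states the claim and gives the counterexample. Sec. 4 shows that the failure is universal and presents the corrected theorem. The proofs are in Appendix B.

## 2 Related Work

The usual identifiability argument is due to Hyvärinen, Sasaki, and Turner (2019). It differentiates a log-likelihood identity twice and solves a linear system with one equation per auxiliary value. Zheng and Zhang (2023) adapt it to subspaces, and Kim et al. (2025) combine that adaptation with the volume-preserving setting of Yang et al. (2022). Lachapelle et al. (2023) prove a block version for additive decoders, which Matthes, Han, and Shen (2025) generalize. Our variability condition is the "sufficient nonlinearity" of Lachapelle et al., applied to log-densities. Once alignment is assumed, our Proposition 2 is essentially their result, and our contribution is the proof.

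A later paper by Kim et al. (2026) claims identifiability under additional alignment conditions on the learned model. We know that paper only through its abstract and have not compared its hypotheses or proof with ours. We claim no priority for adding an alignment condition, and our counterexamples concern the 2025 statement.

Several of our tools have precedents. Montagna (2025) compares Hessians at the mean of Gaussian sources, where the gradient vanishes. We create such a critical point anywhere by combining log-densities, and choose its Hessian to have rank one. Our first example uses the classical rotation symmetry of Gaussians. Our second uses the non-uniqueness of joint block diagonalization for congruent blocks (see Lahat, Cardoso, and Messer 2012; Cai and Liu 2017). Proposition 1 is a conditional, compactly supported version of the flow construction of Buchholz, Besserve, and Schölkopf (2022) for volume-preserving ICA.

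## 3 Preliminary

We write $u$ for the observed sources and $s\in\mathbb R^N$ for the unobserved ones. These are $\mathbf z_o$ and $\mathbf z_{o^-}$ in Kim et al. (2025). The indices of $s$ are partitioned into nonempty blocks $c_1,\dots,c_d$. Let $V_j\subseteq\mathbb R^N$ be the space of vectors supported on $c_j$, and let $\mathcal S$ be the space of symmetric block-diagonal matrices.

### 3.1 Data Generating Process

A *model* $(g,p)$ generates data by

$$x=g(u,s),\qquad p(u,s)=p(u)\prod_{j=1}^d p(s_{c_j}\mid u).\tag{1}$$

Here $g$ is a twice differentiable diffeomorphism from $\mathbb R^n$ onto an open set $\mathcal X\subseteq\mathbb R^n$, with $|\det J_g|=1$. The densities $p(u)$ and $p(s\mid u)$ are positive and continuous, and $\ell_u(s)=\log p(s\mid u)$ is twice differentiable in $s$.

### 3.2 Conditional Independence as Additivity

Call a function *additive* if it has the form $\sum_j f_j(s_{c_j})$. By Eq. 1, every $\ell_u$ is additive. The Hessian of a twice differentiable additive function lies in $\mathcal S$.

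Call a map $\psi:\mathbb R^N\to\mathbb R^N$ *subspace-wise* if

$$\psi(s)_{c_j}=\psi_j(s_{c_{\pi(j)}})\qquad(j=1,\dots,d)$$

for a permutation $\pi$ and bijections $\psi_j$. These maps form a group, and $f\circ\psi$ is additive whenever $f$ is.

### 3.3 Problem Formulation

Two models $(g,p)$ and $(\hat g,\hat p)$ with the same blocks and the same $\mathcal X$ are *equivalent* if they give the same law to the observed pair $(x,u)$. A change of variables (Appendix B) then yields twice differentiable diffeomorphisms $h_u$ of $\mathbb R^N$ with

$$\hat g^{-1}(g(u,s))=(u,h_u(s)),\qquad \ell_u=\hat\ell_u\circ h_u.\tag{2}$$

The estimated sources are $\hat s=h_u(s)$. In this notation the statement in question reads as follows.

**Claim** (Kim et al. 2025, Proposition 1). *Assume that for every $s$ there are $2d$ values of $u$ at which the vectors*

$$w(s,u)=\big(\nabla\ell_u(s),\ \operatorname{diag}\nabla^2\ell_u(s)\big)\in\mathbb R^{2N}$$

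*are linearly independent. Then, in every equivalent model, $\hat s$ is a subspace-wise function of $s$.*

One could read the conclusion more weakly and let the subspace-wise map depend on $u$. The following example refutes both readings.

**Motivating Example.** Let $u,\epsilon_1,\epsilon_2$ be independent standard normal variables. On the graph $s_1\leftarrow u\to s_2$, with $N=d=2$, put

$$s_1=e^{-u}(1+\epsilon_1),\qquad s_2=e^{u}(1+\epsilon_2),\qquad g(u,s)=(u,\ e^us_1-1,\ e^{-u}s_2-1).$$

The Jacobian of $g$ is triangular with diagonal $(1,e^u,e^{-u})$, so $g$ preserves volume. Moreover,

$$\ell_u(s)=-\tfrac12(e^us_1-1)^2-\tfrac12(e^{-u}s_2-1)^2-\log2\pi,$$

$$w(s,u)=\big(e^u-e^{2u}s_1,\ \ e^{-u}-e^{-2u}s_2,\ \ -e^{2u},\ \ -e^{-2u}\big).$$

For each $s$, these four entries are linearly independent functions of $u$, because $e^{\pm u}$ and $e^{\pm2u}$ are. Hence the vectors $w(s,u)$ span $\mathbb R^4$, and every hypothesis of the Claim holds.

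The observation $x=(u,\epsilon_1,\epsilon_2)$ is standard normal. Let $\hat p=p$, and let $\hat g$ be $g$ followed by a rotation of the last two coordinates through $-\pi/4$. Then $\hat g$ preserves volume and the law of $(x,u)$ is unchanged. But

$$J_{h_u}=\frac1{\sqrt2}\begin{pmatrix}1&-e^{-2u}\\ e^{2u}&1\end{pmatrix}.$$

For every $u$, each estimated source depends on both true sources. **The Claim is therefore false**, even when the graph and the entire latent distribution are known.

## 4 Method

We first show that no stronger rank condition can rescue the Claim (Sec. 4.1). We then state the corrected theorem (Sec. 4.2) and show that both of its changes are needed (Sec. 4.3).

### 4.1 Non-identifiability

**Proposition 1** (Failure for every smooth model). *Let $(g,p)$ be any model with $d\ge2$ in which $p(s\mid u)$ is $C^3$ in $(u,s)$. There is an equivalent model $(\hat g,p)$ such that $h_u$ fails to be subspace-wise for all $u$ in a nonempty open set.*

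The proof moves points along level curves of the density. For smooth models, a valid theorem must therefore restrict the competing model further.

### 4.2 Identifiability

**Proposition 2** (Identifiability under alignment). *Let two models satisfy these conditions.*

1. *They are equivalent.*
2. *(Variability) For every $s$, the pairs $\big(\nabla\ell_u(s),\nabla^2\ell_u(s)\big)$ span $\mathbb R^N\times\mathcal S$ as $u$ varies.*
3. *(Alignment) There is a value $u_0$ such that $h_u\circ h_{u_0}^{-1}$ is subspace-wise for every $u$.*

*Then every $h_u$ is subspace-wise. In particular, if Conditions 1 and 2 hold and $h_u$ does not depend on $u$, then $\hat s$ is a subspace-wise function of $s$, as in the Claim.*

Alignment says that the estimated decomposition into subspaces is the same for all $u$. It does not say that this decomposition is the true one. It is necessary for the conclusion, because subspace-wise maps form a group.

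When all blocks are singletons, $\mathcal S$ consists of the diagonal matrices and $N=d$. Condition 2 is then exactly the rank condition of the Claim. So for scalar sources, under the original hypotheses, the weak conclusion holds if and only if the models are aligned. The strong conclusion holds if and only if $h_u$ is independent of $u$.

The idea of the proof is to combine the $\ell_u$ into one function whose gradient at a given point is zero and whose Hessian there has rank one. A change of coordinates preserves the rank of a Hessian at a critical point. Additivity then confines the transformed Hessian to one block.

**Remark 1** (External auxiliary variables). If $u$ enters neither mixing function, then $h=\hat g^{-1}\circ g$ is automatically independent of $u$. The identity $(\ell_u-\ell_{u_0})\circ h^{-1}=\hat\ell_u-\hat\ell_{u_0}$ then holds without volume preservation. Our proof applies unchanged with these differences in place of the $\ell_u$, both in Condition 2 and in the argument. This recovers the classical theorem with $2N+1$ auxiliary values, and its block version.

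### 4.3 Necessity of the Changes

The example of Sec. 3.3 satisfies Conditions 1 and 2, so alignment cannot be dropped. The next example shows that, for larger blocks, the rank condition of the Claim is insufficient even when $h_u$ is independent of $u$. Raising $2d$ to the largest possible rank $2N$ does not help.

**Example.** Take two blocks of size three. Let $u=(\mu_1,\mu_2,M)\in\mathbb R^{12}$ be standard normal, where $\mu_1,\mu_2\in\mathbb R^3$ and $M$ is a symmetric $3\times3$ matrix. Put

$$A=e^M,\qquad B=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.$$

Given $u$, let $s_{c_1}$ and $Bs_{c_2}$ be independent Gaussians with means $\mu_1,\mu_2$ and common precision matrix $A$. For generic $u$, neither $A$ nor $B^\top AB$ has a zero entry, so the partition cannot be refined.

Up to sign, the diagonal of $\nabla^2\ell_u$ consists of the numbers $A_{ii}$ and $A_{ii}+A_{jj}+2A_{ij}$ for $i<j$. This is an invertible linear function of $A$, so it ranges over an open subset of $\mathbb R^6$. For fixed $A$ and $s$, the gradient ranges over all of $\mathbb R^6$ as the means vary. Thus the vectors $w(s,u)$ span $\mathbb R^{12}$ for every $s$.

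Now set

$$h(s)=\tfrac1{\sqrt2}\big(s_{c_1}+Bs_{c_2},\ \ s_{c_2}-B^{-1}s_{c_1}\big).$$

This map rotates the pair $(s_{c_1},Bs_{c_2})$, so it preserves volume. The two members of the pair have the same conditional covariance, so the two blocks of $h(s)$ are again independent given $u$.

For any volume-preserving $g$, let $\hat g(u,\hat s)=g(u,h^{-1}(\hat s))$, and let $\hat p$ be the law of $(u,h(s))$. This is an equivalent model with $h_u=h$ for all $u$. Yet each estimated block depends on both true blocks.

## 5 Conclusion

Volume preservation and variability do not identify the unobserved sources when the auxiliary variable is itself a source. The estimated subspaces must also be aligned across its values. For blocks of several variables, a rank condition on the gradient and the unmixed second derivatives alone is insufficient. With both points corrected, identifiability follows from a rank-one Hessian at a critical point.

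## Appendix A: Discussion

**Where the Original Argument Fails.** Kim et al. (2025, Appendix B) differentiate the likelihood identity in Eq. 2 at $2d$ values of $u$ and treat the results as one linear system. Its unknowns are built from derivatives of $h_u^{-1}$, so they change from one equation to the next. The example of Sec. 3.3 exploits this. For larger blocks there are two further gaps. The system has $2d$ equations in $2N$ unknowns, and the chain rule omits the mixed second derivatives within a block. The example of Sec. 4.3 exploits this omission.

**What Is Simpler.** Our proof is a dual form of the linear-system argument: it combines the log-densities before differentiating. No system has to be assembled, and no second derivative of the change of coordinates survives. The block permutation comes from a statement about subspaces, so it need not be extracted from vanishing products of Jacobian entries. Scalar and vector sources are treated by the same lines. The final connectedness step is standard. It is shorter than its counterparts in Lachapelle et al. (2023) and Matthes, Han, and Shen (2025) because they allow more general supports.

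## Appendix B: Theoretical Analysis

We first verify Eq. 2. In one model $u$ is the first part of $g^{-1}(x)$, and in the other it is the first part of $\hat g^{-1}(x)$. The laws of $(x,u)$ agree and $x$ has positive density on $\mathcal X$, so these two continuous functions of $x$ coincide. Hence the diffeomorphism $\hat g^{-1}\circ g$ has the form $(u,s)\mapsto(u,h_u(s))$. Both mixing functions preserve volume, so equating the densities of $x$ gives

$$p(u)\,p(s\mid u)=\hat p(u)\,\hat p(h_u(s)\mid u).$$

Cancel $p(u)=\hat p(u)$ and take logarithms.

**Proof of Proposition 2.** Put $k=h_{u_0}^{-1}$. By Eq. 2 and alignment, $\ell_u\circ k=\hat\ell_u\circ(h_u\circ k)$ is additive. So $f\circ k$ is additive for every finite linear combination $f$ of the $\ell_u$.

*Step 1.* Fix $y\in\mathbb R^N$, let $K=J_k(y)$, and take $a\in V_j$. By variability, some such $f$ has gradient $0$ and Hessian $aa^\top$ at $k(y)$. Since the gradient vanishes, the chain rule gives

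$$\nabla^2(f\circ k)(y)=(K^\top a)(K^\top a)^\top.$$

This matrix is block diagonal, so $K^\top a$ is supported on a single block.

*Step 2.* The space $K^\top V_j$ therefore lies in a single $V_{\pi(j)}$. Otherwise it would contain nonzero vectors from two different blocks, and their sum would contradict Step 1. Since $K^\top$ is onto, $\pi$ is onto and hence a permutation.

*Step 3.* For each permutation $\pi$, the set of $y$ with $J_k(y)^\top V_j\subseteq V_{\pi(j)}$ for all $j$ is closed. These finitely many sets are disjoint and cover the connected space $\mathbb R^N$, so one $\pi$ serves for all $y$. Thus $k(y)_{c_j}$ has zero partial derivatives outside $c_{\pi(j)}$, and is a function of $y_{c_{\pi(j)}}$ alone. These $d$ functions are bijections because $k$ is. So $k$ is subspace-wise, and so is $h_u=(h_u\circ k)\circ k^{-1}$. ∎

**Proof of Proposition 1.** Let $\xi$ be one coordinate of $s_{c_1}$ and $\eta$ one coordinate of $s_{c_2}$. Let $v$ collect all other coordinates, including $u$, and write $q(v,\xi,\eta)=p(s\mid u)$.

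By Fubini's theorem, $q(v_0,\cdot,\cdot)$ is integrable for some $v_0$. By Eq. 1 it equals $\alpha(\xi)\beta(\eta)$, with $\alpha$ and $\beta$ positive, continuous and integrable. Choose a compact interval around $0$ at whose endpoints $\alpha<\alpha(0)$, and likewise for $\beta$. Let $Q$ be the product of the two intervals. At any point of $\partial Q$, replacing an endpoint coordinate by $0$ strictly increases $\alpha\beta$. So there is a $\tau$ with

$$\max_{\partial Q}q(v_0,\cdot,\cdot)<\tau<\max_Q q(v_0,\cdot,\cdot).$$

Choose a smooth, compactly supported $\chi(v)$ with $\chi(v_0)=1$ and with $q<\tau$ on $\operatorname{supp}\chi\times\partial Q$. Define

$$F(v,\xi,\eta)=\begin{cases}\chi(v)\,\max(q-\tau,0)^4,&(\xi,\eta)\in Q,\\0,&\text{otherwise.}\end{cases}$$

Then $F$ is $C^3$ with compact support, and $F(v_0,\cdot,\cdot)$ is not constant. The vector field

$$X=(0,\ \partial_\eta F,\ -\partial_\xi F)$$

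is therefore $C^2$, compactly supported, divergence-free and not identically zero. Also $X\cdot\nabla q=0$, because $(\partial_\xi F,\partial_\eta F)$ is everywhere a multiple of $(\partial_\xi q,\partial_\eta q)$.

Its flow $\Phi_t$ consists of $C^2$ diffeomorphisms that preserve volume, $u$ and $q$, and hence the latent law. Choose $t$ with $\Phi_t\ne\mathrm{id}$ and put $\hat g=g\circ\Phi_t^{-1}$. Then $(\hat g,p)$ is equivalent to $(g,p)$, and $\Phi_t(u,s)=(u,h_u(s))$. The set of $u$ with $h_u\neq\mathrm{id}$ is nonempty and open.

It remains to show that $h_u$ can be subspace-wise only if it is the identity. It equals the identity outside a compact set, which forces its permutation to be trivial. Given any value of $s_{c_j}$, we can move another block so that $s$ leaves this compact set. Hence each block map is the identity. ∎

Condition 2 of Proposition 2 requires $N+\sum_j|c_j|(|c_j|+1)/2$ values of $u$. It can be weakened by using the matrix equations of joint block diagonalization (Cai and Liu 2017). Let $P_j$ be the orthogonal projection onto $V_j$. Let $\mathcal H(s)$ be the space of Hessians $\nabla^2f(s)$, where $f$ runs over the linear combinations of the $\ell_u$ with $\nabla f(s)=0$.

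**Proposition 3** (Weaker variability). *Proposition 2 remains true if Condition 2 is replaced by the following. For every $s$, any matrix $E$ such that $HE$ is symmetric for all $H\in\mathcal H(s)$ is a linear combination of $P_1,\dots,P_d$.*

**Proof.** Take $k$, $y$ and $K$ as in the proof of Proposition 2, and let $H\in\mathcal H(k(y))$. As in Step 1, $K^\top HK\in\mathcal S$. Put $E_i=KP_iK^{-1}$. Then $K^\top(HE_i)K=(K^\top HK)P_i$ is symmetric, so $HE_i$ is symmetric.

Each $E_i$ is thus a linear combination of the $P_j$. Being a nonzero idempotent, it is the sum of a nonempty set of them. Since $E_1+\dots+E_d=I$, these $d$ sets are disjoint singletons. Hence $P_jK=KP_{\pi(j)}$ for a permutation $\pi$. Transposing gives $K^\top V_j\subseteq V_{\pi(j)}$, and Step 3 finishes the proof. ∎

This condition holds whenever $\mathcal H(s)$ contains $I$, a diagonal matrix $\Lambda$ with distinct entries, and a matrix $C\in\mathcal S$ with no zero entry inside a block. These force $E$ to be, in turn, symmetric, diagonal, and constant on each block. So the condition follows from Condition 2.

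It can also be met with only $N+3$ values of $u$. Take Gaussian conditionals with precision $I$ and means $0,e_1,\dots,e_N$, and two more with positive definite precisions $\Lambda$ and $C$. Differences of the first $N+1$ log-densities span the linear functions up to constants, so they can cancel any gradient.

## Appendix C: Limitations and Future Work

**Alignment.** Condition 3 relates the learned model to the true one. By Proposition 1, fitting the law of $(x,u)$ cannot guarantee it. It must come from further information, such as a restricted class of decoders, or pairs of observations that share $s$ and differ in $u$.

**Scope.** We assume full support and known block sizes. We do not claim that either variability condition is necessary. Our results concern identifiability only, and do not assess the selection algorithm or the experiments of Kim et al. (2025).
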